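# Computing the Jensen-Bregman LogDet Centroid in Polylogarithmically Many Matrix Operations per Data Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering covariance matrices under the Jensen-Bregman LogDet Divergence (JBLD) requires the centroid of $n$ positive definite $d\times d$ matrices. Cherian, Sra, Banerjee and Papanikolopoulos proved that a fixed-point iteration converges to a stationary point of this problem. Later work established global optimality and gave convergence rates. Let $\kappa$ bound the ratio of the largest to the smallest eigenvalue in the data. We first determine the exact worst-case rate of the iteration, namely $(\kappa+1)/(\sqrt\kappa+1)^2$, so that it can need order $\sqrt\kappa\log(1/\varepsilon)$ steps to reach accuracy $\varepsilon$. Our main result makes the dependence on $\kappa$ polylogarithmic. We give a randomized algorithm whose entire cost is that of $\mathrm{polylog}(nd\kappa)\log(1/\varepsilon)$ fixed-point steps. It follows a holomorphic path of centroids with $O(\log^2\kappa)$ Newton corrections, and computes each correction from random products of $d\times d$ matrices without forming a Hessian.

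## 1 Introduction

Covariance matrices serve as compact descriptors of images, videos and diffusion measurements. To search a large collection of them, one usually clusters it first, and clustering calls for averages. Cherian et al. [1] proposed to measure dissimilarity by

$$J_{\ell d}(X,Y)=\log\left|\frac{X+Y}{2}\right|-\frac12\log|XY|,$$

which is invariant under congruence and needs only determinants. Their K-Means algorithm rests on the following average.

**Definition 1.** *Let $S_1,\dots,S_n\in\mathcal S^d_{++}$, and let $w_i>0$ sum to one. The JBLD centroid $X^\star$ is the minimizer over $\mathcal S^d_{++}$ of $F(X)=\sum_i w_iJ_{\ell d}(X,S_i)$.*

For equal weights, Theorem 14 of [1] states that the iteration

$$X_{k+1}=G(X_k),\qquad G(X)=\Big(2\sum_i w_i(X+S_i)^{-1}\Big)^{-1}, \tag{1}$$

converges to a stationary point of $F$. A step is cheap, as it takes $O(n)$ operations on $d\times d$ matrices. The number of steps, however, grows with the spread of the data. Suppose that $mI\le S_i\le MI$ and put $\kappa=M/m$. We show that the worst-case rate of (1) is exactly $(\kappa+1)/(\sqrt\kappa+1)^2$ (Theorem 3). No analysis of (1) can therefore avoid a factor $\sqrt\kappa$.

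Second-order methods cope better with ill-conditioning, but the Hessian of $F$ has order $d^4$ entries. Our main result (Theorem 11) avoids both costs. With probability at least $1-p$, the centroid can be found to Riemannian distance $\varepsilon$ with

$$O\big(nL^{11}(L^2+\log(1/\varepsilon))\big),\qquad L=\log(nd\kappa/p),$$

operations on $d\times d$ matrices. Up to logarithmic factors, the whole problem costs no more than one step of (1).

Section 2 reviews earlier work. Section 3 analyzes the iteration (1). Section 4 develops the new algorithm and compares costs, and Section 5 concludes.

We use the following notation. The set $\mathcal S^d_{++}$ consists of the real symmetric positive definite matrices, and $\le$ is the Loewner order. We write $|\cdot|$ for the determinant, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{Re}A=(A+A^*)/2$. The Riemannian and Thompson distances are

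$$D_R(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F,\qquad D_T(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|.$$

A *matrix operation* is a sum, scalar multiple, adjoint, product, inverse or Cholesky factorization of $d\times d$ matrices. It takes $O(d^\omega)$ arithmetic operations, where $\omega\in(2,3]$ is any exponent achieved by a matrix multiplication algorithm. We assume exact arithmetic with square roots, and access to uniform random indices. Enlarging $M$ if necessary, we assume $\kappa\ge2$.

## 2 Related Work

The function $F$ is not convex, and [1] obtains convergence from the general theory of the concave-convex procedure, without a rate. Chebbi and Moakher [2] and Sra [3] showed that $F$ has exactly one stationary point in $\mathcal S^d_{++}$ and that this point is the global minimizer. Sra also proved that $F$ is geodesically convex.

Rates for (1) have been obtained in two ways. The first uses contraction in the Thompson metric, developed by Sra and Hosseini [4]. For the two matrices $I$ and $A$, a case going back to Ando [5], Sra [6] gives an explicit contraction factor. It equals $(\kappa+1)/(\kappa+3)$ when $A\ge I$ and $\|A\|=\kappa$, and so yields a step count proportional to $\kappa$. The second way is due to Weber and Sra [7], who use geodesic convexity to bound the objective gap by $O(1/k)$. Theorem 3 gives the best possible linear rate.

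Newton-type and interior-point methods are available for related geodesically convex problems [8, 9], and their iteration counts can be polynomial in the dimension and in the logarithm of the condition number. The drawback is that each iteration involves order $d^2$ unknowns. For the centroid, the Newton system is a linear matrix equation with many terms, to which the direct solvers for two-term equations do not apply in general [10]. In matrix scaling the Hessian is a graph Laplacian, and fast Laplacian solvers remove this obstacle [11]. Our Hessian comes with no graph. We know of no earlier algorithm for the centroid with cost $nd^\omega$ up to factors polylogarithmic in $n,d,\kappa$ and $1/\varepsilon$.

Several of our tools are borrowed. Extrapolation followed by Newton correction is standard in numerical continuation [12]. Our preconditioner follows the chain of sparsified powers of Peng and Spielman [13], and identity (13) below is theirs when $t=2$. Sparsification by sampling and matrix concentration is due to Spielman and Srivastava [14], and Cheng et al. [15] sample paths to sparsify powers of a walk on a graph. The martingale decomposition of a random matrix product appears in [16, 17]. Using it to show that a reversible walk spreads diffusively is in the spirit of Markov type [18]. We also use the isometric dilation of a contraction [19].

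## 3 The JBLD Centroid

### 3.1 Properties

The centroid commutes with congruences, so we rescale and assume from now on that

$$I\le S_i\le\kappa I. \tag{2}$$

By [2, 3], $X^\star$ is the unique positive definite zero of

$$f(X)=-2\nabla F(X)=X^{-1}-2\sum_i w_i(X+S_i)^{-1},$$

that is, the unique fixed point of $G$. The map $G$ is order preserving in $X$ and in each $S_i$. Since $G(I)\ge I$ and $G(\kappa I)\le\kappa I$, the iterates starting at $I$ increase to a fixed point. Hence $I\le X^\star\le\kappa I$.

We need the variational description of the parallel sum [20].

**Lemma 1.** *If $Y_i>0$ and $\sum_iM_i=I$, then $(\sum_iY_i^{-1})^{-1}\le\sum_iM_i^TY_iM_i$.*

*Proof.* Let $Y$ be the left side. The right side minus $Y$ equals $\sum_i(M_i-Y_i^{-1}Y)^TY_i(M_i-Y_i^{-1}Y)$. □

### 3.2 Rate of the Fixed-Point Iteration

Given $X=BB^T>0$ with $B$ square, define

$$\hat S_i=B^{-1}S_iB^{-T},\qquad C_i=I-2(I+\hat S_i)^{-1},\qquad \Phi(V)=\sum_iw_iC_iVC_i. \tag{3}$$

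The $C_i$ are symmetric, $\Phi$ is order preserving, and $\sum_iw_iC_i=B^Tf(X)B$. In this subsection we take $X=X^\star$ and $B=X^{1/2}$, so that $\sum_iw_iC_i=0$. Put

$$\Psi(V)=\frac{V+\Phi(V)}2,\qquad \rho=\frac{\kappa+1}{(\sqrt\kappa+1)^2}.$$

**Lemma 2.** *For every $k\ge0$, $\Psi^k(I)\le2\rho^kI$.*

*Proof.* We have $C_i=I-2X^{1/2}(X+S_i)^{-1}X^{1/2}$. Thus (2) gives $-A_-\le C_i\le A_+$, where

$$A_-=(X-I)(X+I)^{-1},\qquad A_+=(\kappa I-X)(\kappa I+X)^{-1}.$$

Let $V=(A_-+A_+)^{-1}>0$. From $0\le C_i+A_-\le V^{-1}$ we get $(C_i+A_-)V(C_i+A_-)\le C_i+A_-$. Averaging over $i$ gives

$$\Phi(V)\le A_--A_-VA_-=A_-A_+V.$$

The matrices $A_\pm$ and $V$ are functions of $X$. For an eigenvalue $x\in[1,\kappa]$ of $X$, put $y=x+\kappa/x\in[2\sqrt\kappa,\kappa+1]$. The corresponding eigenvalues of $(I+A_-A_+)/2$ and $V$ are

$$\frac{\kappa+1}{\kappa+1+y}\le\rho\qquad\text{and}\qquad\frac{\kappa+1+y}{2(\kappa-1)}.$$

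So $\Psi(V)\le\rho V$, and $vI\le V\le2vI$ for some $v>0$. Therefore $\Psi^k(I)\le\Psi^k(V)/v\le2\rho^kI$. □

**Theorem 3** (Sharp rate). *For every $X_0>0$, the iterates (1) satisfy*

$$e^{D_T(X_k,X^\star)}-1\le2\rho^k\big(e^{D_T(X_0,X^\star)}-1\big).$$

*The rate $\rho$ cannot be lowered, for any $d$ and $\kappa$. For $\kappa\ge36$ and $\varepsilon\le1/4$, there are data for which (1), started at the arithmetic mean, needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ steps to reach $D_R(X_k,X^\star)\le\varepsilon$.*

*Proof.* Let $U_k=B^{-1}X_kB^{-T}$. These matrices follow (1) with data $\hat S_i$. Put $H_i=(I+\hat S_i)^{-1}=(I-C_i)/2$. Then $2\sum_iw_iH_i=I$, and $2\sum_iw_iH_iEH_i=\Psi(E)$ for all $E$.

Lemma 1 with $Y_i=(U_k+\hat S_i)/(2w_i)$ and $M_i=2w_iH_i$ gives

$$U_{k+1}\le2\sum_iw_iH_i(U_k+\hat S_i)H_i=I+\Psi(U_k-I).$$

The same lemma with two terms gives

$$(U_k+\hat S_i)^{-1}\le H_iU_k^{-1}H_i+(I-H_i)\hat S_i^{-1}(I-H_i)=H_i+H_i(U_k^{-1}-I)H_i.$$

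Summing with weights $2w_i$, we get $U_{k+1}^{-1}\le I+\Psi(U_k^{-1}-I)$. Now $e^{D_T(X_k,X^\star)}-1$ is the least $r$ such that $U_k-I\le rI$ and $U_k^{-1}-I\le rI$. The upper bound follows by induction and Lemma 2.

For sharpness, take $S_1=I$ and $S_2=\kappa I$ with equal weights, so that $X^\star=\sqrt\kappa I$. Write $X_k=x_kX^\star$ and $b=\sqrt\kappa+1/\sqrt\kappa$. Then

$$x_{k+1}-1=\Big(1-\frac{x_k+1}{2x_k+b}\Big)(x_k-1).$$

The factor tends to $b/(b+2)=\rho$. For $1\le x_k\le2$ it is at least $1-3/\sqrt\kappa$. If $\kappa\ge36$, the arithmetic mean has $x_0=b/2\ge2$. By monotonicity, comparison with the start $x_0=2$ gives $x_k-1\ge(1-3/\sqrt\kappa)^k$. Accuracy $\varepsilon$ requires $x_k-1\le2\varepsilon$, and the last claim follows. □

Since (1) converges from every start and $G$ is monotone, the centroid is order preserving as a function of the data.

## 4 Fast Centroid Computation

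We deform the data from the identity to the $S_i$ and track the centroid. Sections 4.1 and 4.2 reduce this task to a small number of linear matrix equations. Sections 4.3 and 4.4 solve those equations. Throughout, let

$$N=\lceil\log_2(1000\kappa^2)\rceil,\qquad h=\frac1{32N},\qquad\beta=4^{-N}.$$

### 4.1 A Path of Centroids

Put $\theta(z)=1/(1+e^{-z})$ and $S_i(z)=\theta(z)S_i+(1-\theta(z))I$. For real $\tau$, the matrices $S_i(\tau)$ satisfy (2). Let $X(\tau)$ be their centroid. This path extends holomorphically to a strip whose width depends on neither $\kappa$ nor $d$, so it can be extrapolated very accurately.

**Lemma 4.** *For all real $\tau$, we have $\|X(\tau)-I\|\le\kappa e^\tau$, $\|X(\tau)-X^\star\|\le\kappa e^{-\tau}$, and*

$$\Big\|\sum_{l=0}^N(-1)^l\binom NlX(\tau-lh)\Big\|\le4\kappa\,16^{-N}. \tag{4}$$

*Proof.* With $\theta=\theta(\tau)$, we have $I\le S_i(\tau)\le(1+\theta\kappa)I$ and $\theta S_i\le S_i(\tau)\le S_i$. Monotonicity and homogeneity of the centroid give $I\le X(\tau)\le(1+\theta\kappa)I$ and $\theta X^\star\le X(\tau)\le X^\star$. The first two bounds follow from $\theta\le e^\tau$ and $1-\theta\le e^{-\tau}$.

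Let $\Sigma$ be the set of nonzero complex numbers with argument in $[-\pi/6,\pi/6]$. Let $\mathcal C$ be the set of complex matrices $A$ with $v^*Av\in\Sigma$ for all $v\ne0$. It is closed under sums and positive multiples. It is also closed under inversion, because $v^*A^{-1}v=\overline{u^*Au}$ for $u=A^{-1}v$.

Each $A\in\mathcal C$ can be written as $H^{1/2}(I+\mathrm iY)H^{1/2}$, where $H=\operatorname{Re}A>0$ and $Y$ is Hermitian with $\|Y\|\le1/\sqrt3$. Then $\operatorname{Re}(A^{-1})=H^{-1/2}(I+Y^2)^{-1}H^{-1/2}$, and so

$$\tfrac34(\operatorname{Re}A)^{-1}\le\operatorname{Re}(A^{-1})\le(\operatorname{Re}A)^{-1},\qquad\|A\|\le2\|\operatorname{Re}A\|. \tag{5}$$

Let $z$ lie in the strip $-\pi/6<\operatorname{Im}z<\pi/6$. Both $\theta(z)$ and $1-\theta(z)=1/(1+e^z)$ lie in $\Sigma$. Hence $S_i(z)\in\mathcal C$ and $\operatorname{Re}S_i(z)\le\kappa I$. Let $G_z$ be the map (1) with data $S_i(z)$. If $A\in\mathcal C$ and $\operatorname{Re}A\le2\kappa I$, then (5) gives $\operatorname{Re}\big((A+S_i(z))^{-1}\big)\ge I/(4\kappa)$. A second use of (5) gives $\operatorname{Re}G_z(A)\le2\kappa I$, and $G_z(A)\in\mathcal C$.

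The iterates $G_z^k(I)$ are therefore holomorphic on the strip and bounded in norm by $4\kappa$. They converge to $X(z)$ for real $z$. By Vitali's theorem, $X$ extends holomorphically to the strip with the same bound. Cauchy's estimate on discs of radius $1/2$ gives $\|X^{(N)}(\tau)\|\le4\kappa2^NN!$.

The sum in (4) is the integral of $X^{(N)}(\tau-u_1-\dots-u_N)$ over $[0,h]^N$. Its norm is at most $4\kappa(2hN)^N=4\kappa16^{-N}$. □

### 4.2 Following the Path

A *correction of $X'$ with base $X$* is the following step. Compute a Cholesky factorization $X=BB^T$, form the matrices $C_i$ of (3), and consider the equation

$$V-\Phi(V)=2B^Tf(X')B. \tag{6}$$

Find any real symmetric $\tilde V$ with $\|\tilde V-V\|_F\le(\beta/\sqrt d)\|V\|_F$, and return $X''=X'+B\tilde VB^T$.

**Lemma 5.** *Let the data satisfy (2). Let $X,X'$ be symmetric and within $\beta$ of the centroid $X^\star$ in operator norm. Then $\|C_i\|^2\le1-1/\kappa$, equation (6) has a unique solution, which is real symmetric, and*

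$$\|X''-X^\star\|\le2^{-N}\|X'-X^\star\|.$$

*Proof.* We have $I/2\le X\le2\kappa I$, so the spectrum of $\hat S_i$ lies in $[1/(2\kappa),2\kappa]$. Thus

$$1-\|C_i\|^2\ge\frac{8\kappa}{(2\kappa+1)^2}\ge\frac1\kappa.$$

The Neumann series shows that $\mathrm{id}-\Phi$ is invertible, that its inverse preserves real symmetric matrices, and that $\|(\mathrm{id}-\Phi)^{-1}E\|\le\kappa\|E\|$.

Define

$$\hat f(U)=B^Tf(BUB^T)B=U^{-1}-2\sum_iw_i(U+\hat S_i)^{-1}.$$

The matrices $U'=B^{-1}X'B^{-T}$ and $U^\star=B^{-1}X^\star B^{-T}$ lie in the ball of symmetric matrices $\|U-I\|\le r$, where $r=4\beta\le1/2$. Let $Y(U)$ be any of $U^{-1}$ and $(U+\hat S_i)^{-1}$. On this ball, $\|Y(I)\|\le1$, $\|Y(U)\|\le2$ and $\|Y(U)-Y(I)\|\le2r$. The derivative of $Y$ in direction $E$ is $-YEY$. It follows that

$$\|D\hat f(U)[E]-D\hat f(I)[E]\|\le18r\|E\|.$$

It also follows that $\bar C=\sum_iw_iC_i=\hat f(I)-\hat f(U^\star)$ has norm at most $6r$. Substituting $(I+\hat S_i)^{-1}=(I-C_i)/2$ gives

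$$D\hat f(I)[E]=-\tfrac12(E-\Phi(E))-\tfrac12(\bar CE+E\bar C).$$

Hence $\|2D\hat f(U)[E]+E-\Phi(E)\|\le48r\|E\|$ on the ball.

Take $E=U'-U^\star$, integrate along the segment from $U^\star$ to $U'$, and apply $(\mathrm{id}-\Phi)^{-1}$. We obtain $\|V+E\|\le192\kappa\beta\|E\|$. In particular $\|V\|\le2\|E\|$, so $\|\tilde V-V\|\le\beta\|V\|\le2\beta\|E\|$. Finally, $X''-X^\star=B(E+\tilde V)B^T$ and $\|E\|\le2\|X'-X^\star\|$. Therefore

$$\|X''-X^\star\|\le2\kappa\cdot194\kappa\beta\cdot2\|X'-X^\star\|\le2^{-N}\|X'-X^\star\|.\qquad\square$$

Let $J=192N^2$ and $\tau_j=-3N+jh$, so that $\tau_J=3N$. The algorithm has three stages.

1. Set $X_j=I$ for $-N<j\le0$.
2. For $j=1,\dots,J$, form the prediction $\tilde X_j=\sum_{l=1}^N(-1)^{l-1}\binom NlX_{j-l}$. Let $X_j$ be a correction of $\tilde X_j$ with base $\tilde X_j$, for the data $S_i(\tau_j)$.
3. Starting from $X_J$, perform $\lceil\log_2(\sqrt d/\varepsilon)\rceil$ successive corrections for the data $S_i$, all with base $X_J$. Output the result $\hat X$.

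**Theorem 6** (Path following). *Let $0<\varepsilon\le1/2$. Every correction in the algorithm satisfies the hypotheses of Lemma 5, and $D_R(\hat X,X^\star)\le\varepsilon$.*

*Proof.* We show by induction that $\|X_j-X(\tau_j)\|\le8^{-N}$. For $j\le0$, Lemma 4 bounds the error by $\kappa e^{-3N}\le8^{-N}$. For $j\ge1$, the induction hypothesis and (4) give

$$\|\tilde X_j-X(\tau_j)\|\le(2^N-1)8^{-N}+4\kappa16^{-N}\le4^{-N}=\beta.$$

By Lemma 5, the correction reduces this error to at most $8^{-N}$.

Lemma 4 now gives $\|X_J-X^\star\|\le2\cdot8^{-N}\le\beta$. So Lemma 5 applies throughout the third stage, and $\|\hat X-X^\star\|\le\beta\varepsilon/\sqrt d$. Since $X^\star\ge I$, we conclude that $D_R(\hat X,X^\star)\le2\sqrt d\,\|\hat X-X^\star\|\le\varepsilon$. □

### 4.3 Random Products of Contractions

It remains to solve (6). The Neumann series involves high powers of $\Phi$, and $\Phi^t$ is a sum of $n^t$ congruences. We will replace such powers by short sums of congruences, obtained as random products.

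Let $\mathcal H=\mathbb C^{d\times d}$ with the Frobenius inner product. In this subsection and the next, norms, adjoints and inequalities for operators on $\mathcal H$ refer to this inner product. For a matrix $K$ with $\|K\|\le1$, the operator $T_K(V)=KVK^*$ is a contraction on $\mathcal H$. We have $T_KT_{K'}=T_{KK'}$ and $T_K^*=T_{K^*}$. Such operators can thus be composed and applied with $O(1)$ matrix operations.

**Definition 2.** *A family $\mathcal T$ is a finite list of contractions on $\mathcal H$, invariant as a multiset under taking adjoints, whose mean $P$ satisfies $-I/2\le P<I$. With $R=(I-P)^{-1}$ and $T$ uniform in $\mathcal T$, its leverage and variance are*

$$\lambda=\max_{T\in\mathcal T}\|R^{1/2}(I-\operatorname{Re}T)R^{1/2}\|,\qquad q=\|\mathbb E\,(T-P)R(T-P)^*\|.$$

The operators in the definition of $\lambda$ are positive semidefinite with mean $I$, so $\lambda\ge1$. Expanding around the mean shows that, for any fixed operator $A$,

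$$\mathbb E\,(T-P)R(T-P)^*\le\mathbb E\,(T-A)R(T-A)^*. \tag{7}$$

**Lemma 7** (Matrix Freedman inequality). *Let $\Gamma_1,\dots,\Gamma_t$ be a martingale difference sequence of $d_1\times d_2$ matrices. Suppose that, almost surely, $\|\Gamma_s\|\le b$ and both $\sum_s\mathbb E_{s-1}\Gamma_s\Gamma_s^*$ and $\sum_s\mathbb E_{s-1}\Gamma_s^*\Gamma_s$ have norm at most $\sigma^2$. Then for $u\ge0$,*

$$\Pr\Big(\Big\|\sum_s\Gamma_s\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{\sigma^2+bu/3}\Big).$$

*Proof.* See [21, Corollary 1.3]. □

The leverage determines how many samples are needed to approximate $I-P$. In the next lemma, the leverage of a product depends on the old leverage only through $\lambda/t$, and the variance grows only additively. These two facts will let us repeat the sampling many times.

**Lemma 8.** *Let $\mathcal T$ be a family of length $a$, and let $t\ge2$ be even. Let $W=T_1\cdots T_t$, with independent uniform factors from $\mathcal T$. Put $R'=(I-P^t)^{-1}$ and*

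$$Y_1(W)=R'^{1/2}(I-\operatorname{Re}W)R'^{1/2},\qquad Y_2(W)=(W-P^t)R'(W-P^t)^*.$$

*Then $\mathbb EY_1=I$ and $\|\mathbb EY_2\|\le q+t$. For $\ell\ge1$, with probability at least $1-(2+ta)d^2e^{-\ell}$,*

$$\max(\|Y_1\|,\|Y_2\|)\le4(q+t+1)\ell+(8\lambda/t+4)\ell^2+1. \tag{8}$$

*Proof.* Since $\mathbb EW=P^t$, we have $\mathbb EY_1=I$. We will use the bound

$$R'\le R/t+I. \tag{9}$$

It amounts to $x^t/(1-x^t)\le1/(t(1-x))$ on $[-1/2,1)$. For $x\ge0$, this follows from $tx^t\le1+x+\dots+x^{t-1}$. For $x<0$, the left side is at most $1/(2^t-1)\le2/(3t)$, and the right side is at least $2/(3t)$.

*Dilation.* Form the orthogonal sum of $1+ta$ copies of $\mathcal H$. Denote the inclusions by $\iota$ and $\iota_{s,T}$, where $1\le s\le t$ and $T$ runs over the positions in the list. Let $D_T=(I-T^*T)^{1/2}$ be the defect operator of $T$, and let $\zeta_s$ be independent uniform signs. Define

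$$\hat W_0=\iota,\qquad\hat W_s=\hat W_{s-1}T_s+\zeta_s\,\iota_{s,T_s}D_{T_s}.$$

The two summands have orthogonal ranges. By induction, $\hat W_s$ is an isometry, $\hat W_{s-1}^*\hat W_s=T_s$, and $\iota^*\hat W_s=T_1\cdots T_s$. Put

$$\Delta_s=\hat W_s-\hat W_{s-1}P,\qquad\Gamma_s=\Delta_sP^{t-s}R'^{1/2}.$$

The $\Gamma_s$ are martingale differences, and their sum is $\Gamma=(\hat W_t-\iota P^t)R'^{1/2}$.

*Increments.* We have $(\hat W_s-\hat W_{s-1})^*(\hat W_s-\hat W_{s-1})=2(I-\operatorname{Re}T_s)$. Writing $\Delta_s=(\hat W_s-\hat W_{s-1})+\hat W_{s-1}(I-P)$ gives

$$\|\Delta_sR^{1/2}\|\le\sqrt{2\lambda}+\sqrt{3/2}\le3\sqrt\lambda.$$

Also $\|\Delta_s\|\le2$. Since $\Gamma_s\Gamma_s^*\le\Delta_sR'\Delta_s^*$, inequality (9) gives $\|\Gamma_s\|^2\le b^2:=9\lambda/t+4$.

*Variances.* The operator $\Delta_s^*\Delta_s=I-T_s^*P-PT_s+P^2$ has conditional mean $I-P^2$. Therefore

$$\sum_s\mathbb E_{s-1}\Gamma_s^*\Gamma_s=(I-P^{2t})R'=I+P^t\le2I.$$

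In the other order, averaging over $\zeta_s$ removes the cross terms, and

$$\mathbb E_{s-1}\Gamma_s\Gamma_s^*\le\hat W_{s-1}\,\mathbb E\big[(T-P)R'(T-P)^*\big]\hat W_{s-1}^*+\frac1a\sum_T\iota_{s,T}D_TR'D_T\iota_{s,T}^*. \tag{10}$$

The first term has norm at most $q/t+1$, by (9) and $\mathbb E(T-P)(T-P)^*\le I$. The second terms, summed over $s$, form a block diagonal operator. Since

$$D_T^2/a\le I-\mathbb E\,T^*T\le I-P^2\le I-P^t,$$

each block has norm $\|R'^{1/2}D_T^2R'^{1/2}\|/a\le1$. So Lemma 7 applies with $\sigma^2=q+t+1$.

Moreover, $Y_2=\iota^*\Gamma\Gamma^*\iota$, so $\mathbb EY_2=\sum_s\iota^*\mathbb E[\Gamma_s\Gamma_s^*]\iota$. As $\iota^*$ annihilates the second term of (10), we get $\|\mathbb EY_2\|\le q+t$.

*Tail bound.* Take $u=\sqrt{2\sigma^2\ell}+2b\ell/3$. Lemma 7 gives $\|\Gamma\|\le u$ with the stated probability. On this event $\|Y_2\|\le u^2$, and

$$\|Y_1\|=\tfrac12\|(\hat W_t-\iota)R'^{1/2}\|^2=\tfrac12\|\Gamma-\iota(I-P^t)^{1/2}\|^2\le u^2+1.$$

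Finally, $u^2\le4\sigma^2\ell+\frac89b^2\ell^2$, which gives (8). □

### 4.4 Solving the Correction Equation

#### 4.4.1 Building the Chain

Let the $C_i$ be real symmetric with $\|C_i\|^2\le1-1/\kappa$, as in Lemma 5. Set

$$K_i=\sqrt{1-w_i/2}\;I+\mathrm i\sqrt{w_i/2}\;C_i.$$

Then $\|K_i\|\le1$ and $(\operatorname{Re}T_{K_i})(V)=(1-w_i/2)V+(w_i/2)C_iVC_i$. Let $\mathcal T_0$ be the list of the $2n$ operators $T_{K_i}$ and $T_{K_i}^*$. Its mean $P_0$ satisfies

$$I-P_0=\frac{I-\Phi}{2n},\qquad0\le P_0\le(1-\delta)I,\qquad\delta=\frac1{2n\kappa}. \tag{11}$$

The positive semidefinite operators $I-\operatorname{Re}T_{K_i}$ sum to $n(I-P_0)$, so the leverage satisfies $\lambda_0\le n$. Every contraction satisfies $(I-T)^*(I-T)\le2(I-\operatorname{Re}T)$. Hence (7) with $A=I$ gives $q_0\le2\lambda_0\le2n$.

Fix a failure probability $p_1\le1/2$. Let $\ell=\lceil c\log(nd\kappa/p_1)\rceil$ for a sufficiently large absolute constant $c$, and put

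$$t=32\ell^2,\quad\eta=\frac1{8\ell},\quad Q=4n+64\ell^3,\quad\Lambda=20Q\ell,\quad\nu=\frac{10\Lambda\ell}{\eta^2}=O(n\ell^7).$$

For $j=0,\dots,\ell-1$, draw $\nu$ independent products, each of $t$ independent uniform elements of $\mathcal T_j$. Let $\mathcal T_{j+1}$ consist of these products and their adjoints. We write $P_j,R_j,\lambda_j,q_j$ for the quantities of Definition 2.

**Lemma 9.** *With probability at least $1-p_1$, every $\mathcal T_j$ is a family, $\|P_\ell\|\le1/2$, and for $0\le j<\ell$,*

$$(1-\eta)(I-P_j^t)\le I-P_{j+1}\le(1+\eta)(I-P_j^t). \tag{12}$$

*Proof.* Put $p_0=(2+2\nu t)d^2e^{-\ell}$. Since $\nu$ and $t$ are polynomials in $n$ and $\ell$, we can choose $c$ so that

$$2^\ell\delta\ge\tfrac12,\qquad4p_0/\delta\le\eta/2,\qquad3\ell(\nu p_0+2d^2e^{-\ell})\le p_1.$$

Let $\gamma=(1+\eta)/(1-\eta)$, and note that $\gamma^\ell<2$. Let $\delta_j=\min(2^j\delta,1/2)$. We maintain the statement that $\mathcal T_j$ is a family with

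$$\|P_j\|\le1-\delta_j,\qquad\lambda_j\le\Lambda,\qquad q_j\le\gamma^j(2n+jt).$$

It holds for $j=0$. Condition on a list $\mathcal T_j$ for which it holds, with $j<\ell$. Then $q_j+t\le Q$, and the right side of (8) is at most $5Q\ell+\Lambda/4=\Lambda/2$.

*Concentration.* The products $W$ and $W^*$ have the same law. Let $Y$ be any of $Y_1(W)$, $Y_2(W)$ and $Y_2(W^*)$. Put $\mu=1$ in the first case and $\mu=q_j+t$ in the others. By Lemma 8, $\|\mathbb EY\|\le\mu$ and $\Pr(\|Y\|>\Lambda/2)\le p_0$. In addition, $0\le Y\le(4/\delta)I$ always.

Let $Y^\circ$ equal $Y$ if $\|Y\|\le\Lambda/2$, and zero otherwise. Then $\|\mathbb EY-\mathbb EY^\circ\|\le4p_0/\delta\le\eta/2$. The centered operator $Y^\circ-\mathbb EY^\circ$ has norm at most $\Lambda$, and its second moment is at most $\Lambda\mu I$. By Lemma 7, the average of $\nu$ independent copies has norm greater than $\eta\mu/2$ with probability at most

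$$2d^2\exp\big(-\nu\eta^2/(10\Lambda)\big)=2d^2e^{-\ell}.$$

Thus, outside an event of probability $3(\nu p_0+2d^2e^{-\ell})$, the following holds for all three choices of $Y$. Every sample has norm at most $\Lambda/2$, and the sample mean is within $\eta\mu$ of $\mathbb EY$.

*Induction step.* Let $R'=(I-P_j^t)^{-1}$. The sample mean of $Y_1$ is $R'^{1/2}(I-P_{j+1})R'^{1/2}$, which proves (12). In particular $P_{j+1}\ge-\eta I$. Since $t\ge8$, the least eigenvalue of $I-P_{j+1}$ is at least

$$(1-\eta)\big(1-(1-\delta_j)^t\big)\ge\frac34\cdot\frac{8\delta_j}{1+8\delta_j}\ge\delta_{j+1}.$$

So $\mathcal T_{j+1}$ is a family with $\|P_{j+1}\|\le1-\delta_{j+1}$.

By (12), $R_{j+1}\le R'/(1-\eta)$. As $Y_1(W^*)=Y_1(W)$, we get $\lambda_{j+1}\le\Lambda/(2(1-\eta))\le\Lambda$. Applying (7) with $A=P_j^t$, and using the sample means of $Y_2(W)$ and $Y_2(W^*)$, gives

$$q_{j+1}\le\gamma(q_j+t)\le\gamma^{j+1}(2n+(j+1)t).$$

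A union bound over the $\ell$ levels completes the proof. □

#### 4.4.2 Applying the Chain

**Proposition 10.** *The lists $\mathcal T_0,\dots,\mathcal T_\ell$ can be built with $O(n\ell^{10})$ matrix operations. On the event of Lemma 9, for every matrix $Y$ and every $0<\xi<1$, the equation $V-\Phi(V)=Y$ can be solved to relative Frobenius error $\xi$ with $O(n\ell^{10}\log(n\kappa/\xi))$ further matrix operations.*

*Proof.* Each element of each list has the form $T_K$ and is stored as $K$. The construction therefore takes $O(\ell\nu t)=O(n\ell^{10})$ matrix operations.

Let $\phi(x)=1+x+\dots+x^{t-1}$ and $g(x)=(1-\phi(x)/t)/(1-x)$. Then $g$ is a polynomial of degree $t-2$, it is nonnegative on $(-1,1)$, and

$$\frac1{1-x}=g(x)+\frac{\phi(x)^2}{t(1-x^t)}. \tag{13}$$

Define self-adjoint operators by

$$Z_\ell=I,\qquad Z_j=g(P_j)+\tfrac1t\,\phi(P_j)Z_{j+1}\phi(P_j).$$

Applying $Z_j$ takes $O(t)$ applications of $P_j$ and one application of $Z_{j+1}$. Applying $Z_0$ thus takes $O(\ell\nu t)$ matrix operations.

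Since $\|P_\ell\|\le1/2$, we have $\frac12R_\ell\le Z_\ell\le\frac32R_\ell$. Suppose that $aR_{j+1}\le Z_{j+1}\le bR_{j+1}$ with $0<a\le1\le b$. Then (12), (13) and $g(P_j)\ge0$ give

$$\frac a{1+\eta}R_j\le Z_j\le\frac b{1-\eta}R_j.$$

Now $(1+\eta)^\ell\le(1-\eta)^{-\ell}\le8/7$, so $\frac7{16}R_0\le Z_0\le\frac{12}7R_0$.

By (11), the equation reads $(I-P_0)V=Y/(2n)$. Starting from $V_0=0$, iterate

$$V_{k+1}=V_k+Z_0\big(Y/(2n)-(I-P_0)V_k\big).$$

Each step multiplies $\|(I-P_0)^{1/2}(V_k-V)\|_F$ by at most $3/4$. Hence $\|V_k-V\|_F\le\delta^{-1/2}(3/4)^k\|V\|_F$, and $O(\log(n\kappa/\xi))$ steps suffice. □

### 4.5 Total Cost

**Theorem 11** (Main theorem). *Let $S_1,\dots,S_n\in\mathcal S^d_{++}$ satisfy $mI\le S_i\le MI$, with $\kappa=M/m\ge2$, and let the weights be arbitrary. Let $0<\varepsilon,p\le1/2$ and $L=\log(nd\kappa/p)$. There is a randomized algorithm that uses*

$$O\big(nL^{11}(L^2+\log(1/\varepsilon))\big)$$

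*matrix operations and, with probability at least $1-p$, returns $\hat X\in\mathcal S^d_{++}$ with $D_R(\hat X,X^\star)\le\varepsilon$. Its arithmetic cost is $O(nd^\omega L^{13}\log(1/\varepsilon))$. The implied constants in the count of matrix operations are absolute.*

*Proof.* Rescale so that (2) holds, and run the algorithm of Section 4.2. It uses $J$ bases in the second stage and one in the third. For each of them, build a chain with fresh randomness and $p_1=p/(J+1)$. Then $\ell=O(L)$.

Solve (6) by Proposition 10 with $\xi=\beta/\sqrt d$, and take the real symmetric part of the result. This does not increase the Frobenius error, since the exact solution is real symmetric.

If all earlier chains satisfy Lemma 9, then all earlier corrections are valid. The induction in Theorem 6 then shows that the next base satisfies Lemma 5. The next chain therefore fails with conditional probability at most $p_1$. So all chains succeed with probability at least $1-p$, and Theorem 6 gives the stated accuracy. If a required inverse or factorization does not exist, the algorithm stops; this can happen only after a chain has failed.

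There are $J+O(\log(d/\varepsilon))=O(L^2+\log(1/\varepsilon))$ corrections. Forming a prediction and equation (6) takes $O(N+n)$ matrix operations. Since $\log(n\kappa/\xi)=O(L)$, building a chain and solving (6) takes $O(nL^{11})$. Multiplying these bounds gives the result. □

The bounds $m$ and $M$ need not be supplied. Taking $M=2\max_i\operatorname{Tr}S_i$ and $1/m=\max_i\operatorname{Tr}S_i^{-1}$ increases $\kappa$ by a factor of at most $2d^2$, and hence $L$ by at most a constant factor. One may also begin with a congruence that takes $S_1$ to $I$. This replaces $\log\kappa$ by $O(1+\max_{i,j}D_T(S_i,S_j))$, which is affine invariant.

### 4.6 Comparison of Costs

Table 1 compares the costs of reaching $D_R(\hat X,X^\star)\le\varepsilon$. The second row follows from Theorem 3, because $1-\rho\ge1/(2\sqrt\kappa)$ and $D_R\le\sqrt d\,D_T$.

| Method | Arithmetic cost |
|---|---|
| Iteration (1), contraction bound of [6] for $n=2$ | $d^\omega\kappa$ |
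| Iteration (1), sharp bound of Theorem 3 | $nd^\omega\sqrt\kappa$ |
| Any method that forms the full Hessian | at least $d^4$ |
| Theorem 11 (randomized) | $nd^\omega$ |

Table 1: Costs up to factors polylogarithmic in $n,d,\kappa,1/\varepsilon$ and $1/p$.

## 5 Conclusion

The fixed-point iteration for the JBLD centroid has worst-case rate exactly $(\kappa+1)/(\sqrt\kappa+1)^2$. The resulting factor $\sqrt\kappa$ is not inherent in the problem, since the centroid can be computed for the cost of polylogarithmically many steps of that iteration. Our bound concerns exact arithmetic, and its constants and logarithmic exponents are large. We have run no experiments and claim no practical speedup. Reducing the exponents, analyzing rounding errors and removing the randomness remain open.
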